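# Distributed Nash equilibrium seeking for aggregative games with corrupted links and deviating players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium seeking in smooth monotone aggregative games with linear coupled constraints when, at every instant, up to $B$ links of a connected, undirected, time-varying network deliver arbitrary messages. The game data and an equilibrium multiplier are assumed bounded independently of the number $N$ of players. Let $\kappa(b)$ be the largest fraction of pairs of players that can be disconnected by deleting $b$ links.

We give an algorithm whose time-averaged play has asymptotic per-capita equilibrium gap $O(\kappa(19B))$, plus an arbitrarily small tolerance. On each fixed graph, no algorithm can guarantee less than a constant times $\kappa(B)$. Our algorithm needs identifiers and exponential resources, but no knowledge of the graph or of $B$. Polynomial resources suffice with $O(B\log 2B)$ in place of $19B$. Given a lower bound $h$ on the edge expansion, sign dynamics whose local dimension is independent of $N$ attain $O(B/(hN))$.

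For strongly monotone games whose strategies respond to prices, the same bounds hold for the mean distance of the current strategies from the equilibrium. If resource use is billed, they also bound what any member of a coalition gains by cheating.

## 1. Introduction

In an aggregative game, each cost depends on the player's own decision and on an average over the population. Distributed algorithms estimate that average, and the price of any shared resource, through messages between neighbors [1–4]. Liang, Yi and Hong [2] treated nonlinear aggregation, coupled constraints and time-varying graphs by combining projected dynamics with sign-based average tracking.

These algorithms ask competing players to run a protocol faithfully, and one exception can ruin the outcome. In [2], the sum of the tracking variables is conserved. A player who initializes its variable at $Nc$ instead of zero therefore shifts the common estimate of the aggregate by $c$ forever.

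Several defenses are known. Filtering methods protect every compliant agent, but must limit the number of adversaries in each neighborhood [5,6]. Sign couplings and total-variation penalties bound the force of a false message [7–10]. The closest analyses of this kind [7,9] assume that the compliant agents remain connected among themselves, at least on average.

Almost-everywhere fault tolerance instead gives up a few agents [11]. It allows a linear number of faults in suitable fixed networks known to the nodes [12,13], and agreement with $o(N/\log N)$ faults in unknown expanders [14]. Damage per corrupted link has also been bounded in centralized vote collection [15].

Our objective is to find how accurately an equilibrium can be sought on an arbitrary network, with no restriction on where the corrupted links lie. The contributions are as follows.

- For monotone games with bounded data, **$B$ corrupted links are about as harmful as $\Theta(B)$ deleted links**. On every fixed graph and for every $B$, the best achievable gap lies between constant multiples of $\kappa(B)$ and $\kappa(19B)$. The upper bound also holds for switching graphs and moving attacks. It rests on a broadcast protocol for arbitrary unknown graphs (Lemma 4), which has a polynomial version that loses a factor $O(\log 2B)$ in the number of links.
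- A modification of the algorithm in [2], with gains of order $1/h$, has error $O(B/(hN))$. On switching bounded-degree expanders, any $f$ deviating players thus cause an error $O(f/N)$, even when $f$ is proportional to $N$. In strictly monotone games it converges exactly once an attack stops.
- For strongly monotone, price-responsive games, we bound the mean distance to the equilibrium at every time. The bound is linear in the tracking error, although some players may be completely misled. With billed resource use, following the protocol on a bounded-degree expander is consequently optimal in the long run up to $O(1/N)$.

To our knowledge, these guarantees are new.

*Notations.* The Euclidean norm is $\|\cdot\|$, and $\mathcal JF$ is the Jacobian of $F$. For profiles $x=\mathrm{col}(x_1,\dots,x_N)$ we use the per-capita quantities
$$\langle x,y\rangle=\frac1N\sum_i x_i^Ty_i,\qquad |x|_2=\langle x,x\rangle^{1/2},\qquad |x|_1=\frac1N\sum_i\|x_i\|\le |x|_2 .$$
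The function $\mathrm{sgn}$ acts componentwise, with $\mathrm{sgn}(0)=0$.

## 2. Preliminaries

This section collects the facts on projections and graphs used later.

The projection $P_\Omega$ onto a closed convex set is nonexpansive and satisfies
$$\langle a-P_\Omega(a),\,v-P_\Omega(a)\rangle\le0\qquad\text{for all }v\in\Omega. \tag{1}$$

**Lemma 1** (regularized gap function [16]). *Let*
$$\Gamma(y,a)=\max_{v\in\Omega}\Big\{\langle a,y-v\rangle-\tfrac12|y-v|_2^2\Big\},\qquad \rho=y-P_\Omega(y-a).$$
*Then $\Gamma$ is continuously differentiable, with differential $\langle\rho,da\rangle+\langle a-\rho,dy\rangle$. Moreover, $0\le\Gamma\le\langle a,\rho\rangle$ for $y\in\Omega$.*

The formula for the differential follows from $\Gamma=\frac12|a|_2^2-\frac12\mathrm{dist}^2(y-a,\Omega)$.

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Write $\partial S$ for the set of links leaving $S\subset\mathcal V$. The *expansion* of $\mathcal G$ is
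$$h(\mathcal G)=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{N|\partial S|}{|S|(N-|S|)}\ \ge\ \frac4N .$$
The *cut profile* $\kappa_{\mathcal G}(b)$ is the largest fraction of the $N^2$ ordered pairs of nodes that can be disconnected by deleting at most $b$ links. Summing $|S|(N-|S|)$ over the resulting components gives
$$\kappa_{\mathcal G}(b)\le \frac{2b}{h(\mathcal G)N}. \tag{2}$$
Equality holds when $b=|\partial S|$ for a set $S$ attaining $h(\mathcal G)$. Also,
$$\kappa_{\mathcal G}(b)\ge \frac f{2N}\quad\text{if deleting $b$ links can isolate $f$ nodes.} \tag{3}$$

The next lemma contains two known rounding techniques: correlated sampling [17] and region growing [18].

**Lemma 2.**

1. *Given probability vectors $\xi_1,\dots,\xi_N$ on a finite set, there are jointly distributed $X_i\sim\xi_i$ with $\Pr[X_i\ne X_j]\le\|\xi_i-\xi_j\|_1$ for all $i,j$.*
2. *Let the links of a graph have nonnegative lengths with sum at most $\ell$, where $\ell\ge1$. One can delete at most $16\ell\ln(16\ell)$ links so that any two nodes that remain connected were originally at distance at most $1/4$.*

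*Proof.* 1) Draw independent uniform pairs $(a,u)$, with $a$ in the finite set and $u\in[0,1]$. Let $X_i$ be the first $a$ with $u<\xi_i(a)$. Put $t=\frac12\|\xi_i-\xi_j\|_1$. The first pair accepted by $i$ or $j$ is accepted by both with probability $(1-t)/(1+t)\ge1-2t$.

2) Regard the links as segments and choose a node. Let $v(r)$ be the total length within distance $r$ of it. Let $c(r)$ count the links with exactly one endpoint within that distance. Then $v'\ge c$ almost everywhere.

If $c(r)=0$ for some $r\le1/8$, choose that radius. Otherwise $v(1/16)\ge1/16$, and hence
$$\int_{1/16}^{1/8}\frac{c(r)}{v(r)}\,dr\le\ln(16\ell).$$
In both cases some $r\le1/8$ satisfies $c(r)\le16\ln(16\ell)\,v(r)$.

Delete these $c(r)$ links, set aside the ball with its incident links, and repeat on the remaining graph. Each ball has diameter at most $1/4$, and the quantities $v(r)$ sum to at most $\ell$. $\square$

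## 3. Problem Formulation

We use the game model of [2]. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has cost
$$J_i(x)=\vartheta_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_j\varphi_j(x_j)\in\mathbb R^m .$$
With $\Omega=\prod_i\Omega_i$, the feasible set is
$$\mathcal K=\{x\in\Omega: g(x)=0\},\qquad g(x)=\frac1N\sum_i(A_ix_i-b_i)\in\mathbb R^l .$$
Put $A=[A_1,\dots,A_N]$ and $\bar A=A/N$. The pseudo-gradient $F$ has blocks $F_i(x)=\nabla_{x_i}J_i(x)=G_i(x_i,\sigma(x))$, where
$$G_i(x_i,s)=\nabla_{x_i}\vartheta_i(x_i,s)+\tfrac1N\mathcal J\varphi_i(x_i)^T\nabla_s\vartheta_i(x_i,s).$$

**Definition 1.** A profile $x^*\in\mathcal K$ is a *variational generalized Nash equilibrium* (variational GNE) if $\langle F(x^*),v-x^*\rangle\ge0$ for all $v\in\mathcal K$. The *gap* of $x\in\Omega$ is
$$\mathrm{gap}(x)=\max\Big\{0,\ \max_{v\in\mathcal K}\langle F(v),x-v\rangle\Big\}+\|g(x)\|.$$

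For continuous monotone $F$, Minty's lemma shows that the gap vanishes exactly at the variational GNEs.

**Assumption 1.** The players know a number $L\ge1$ and a compact convex set $\Sigma\supseteq\sigma(\Omega)$ with the following properties.

- *Boundedness:* Each $\Omega_i$ is compact and convex. The sets $\Omega_i$ and $\Sigma$ lie in balls of radius $L$ about the origin, and $\|A_i\|,\|b_i\|\le L$.
- *Smoothness:* The maps $\vartheta_i,\varphi_i$ are twice continuously differentiable. The norms of $\varphi_i$, $\mathcal J\varphi_i$, $\nabla\vartheta_i$, $G_i$ and $\mathcal JG_i$ are at most $L$ on $\Omega_i$ or $\Omega_i\times\Sigma$, as appropriate.
- *Monotonicity:* $F$ is monotone on $\Omega$.
- *Multiplier:* There are $x^*\in\mathcal K$ and $\lambda^*$, with $\|\lambda^*\|\le L$, such that
$$\langle F(x^*)+A^T\lambda^*,\,v-x^*\rangle\ge0\qquad\text{for all }v\in\Omega. \tag{4}$$

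A multiplier exists under the constraint qualification of [2]. Some of our statements need a further assumption.

**Assumption 2.** For some $\mu\in(0,1]$, the map $F$ is $\mu$-strongly monotone on $\Omega$, and
$$|x(\lambda)-x^*|_2\ge\mu\min\{1,\|\lambda-\lambda^*\|\}\qquad\text{for all }\lambda\in\mathbb R^l. \tag{5}$$
Here $x(\lambda)$ is the equilibrium at the fixed price $\lambda$, that is, the solution of the variational inequality for $F+A^T\lambda$ on $\Omega$.

Condition (5) says that strategies respond to prices. It is void when there is no coupled constraint.

**Assumption 3.** The graph $\mathcal G(t)$ is undirected, connected and measurable in $t$.

We write $\kappa(b)=\sup_t\kappa_{\mathcal G(t)}(b)$, and let $h>0$ be any lower bound on $h(\mathcal G(t))$.

At time $t$, a set $\mathcal C(t)$ of at most $B$ links is *corrupted*. Each endpoint of such a link receives an arbitrary message, or none. The adversary knows all data and states, and may choose $\mathcal G(t)$ and $\mathcal C(t)$ adaptively and measurably. A *deviating player* sends arbitrary messages and plays an arbitrary measurable strategy in its strategy set. All its links are counted in $\mathcal C(t)$.

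**Problem 1.** Find the smallest equilibrium error that a distributed algorithm can guarantee against such attacks, and design algorithms that attain it.

Two remarks on the formulation are in order.

- Errors are averaged over the players. Some such relaxation is necessary, since a player whose links are all corrupted learns nothing.
- Condition (5) holds when enough players are interior. Suppose each $x_i^*$, $i\in\mathcal I$, is at distance at least $\varrho$ from the boundary of $\Omega_i$, and $\frac1N\sum_{i\in\mathcal I}A_iA_i^T\succeq\varrho I$. Put $u=\lambda-\lambda^*$ and $a=|x(\lambda)-x^*|_2$. At most a fraction $a^2/\varrho^2$ of all players move by $\varrho$ or more. The remaining members of $\mathcal I$ satisfy $A_i^Tu=F_i(x^*)-F_i(x(\lambda))$. Since $F$ is $2L^2$-Lipschitz, $\varrho\|u\|^2\le(4L^4+L^2\|u\|^2/\varrho^2)a^2$. This gives (5) with a constant depending only on $L$ and $\varrho$.

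## 4. Main Results

We describe the algorithm, bound its error, and then prove the lower bound. The letters $C,c$ denote positive constants depending only on $L,m,l$, the step size $\tau$ and, under Assumption 2, $\mu$. They do not depend on $N$, the graphs or the attack.

### 4.1 Distributed Algorithm

Let $\tau\in(0,1]$, $R=6L^2$ and $\Lambda=[-R,R]^l$. Starting from $x_i(0)\in\Omega_i$ and $p_i(0)\in\Lambda$, player $i$ runs
$$\left\{\begin{aligned}
\dot x_i&=P_{\Omega_i}\big(x_i-\tau G_i(x_i,\eta_i)-\tau A_i^T\lambda_i\big)-x_i,\\
\dot p_i&=P_\Lambda\big(\lambda_i+\tau(A_ix_i-b_i)\big)-p_i,\\
\mathrm{col}(\eta_i,\lambda_i)&=P_{\Sigma\times\Lambda}(\nu_i).
\end{aligned}\right. \tag{6}$$
Here $\nu_i$ estimates the average $\bar r$ of the signals $r_j=\mathrm{col}(\varphi_j(x_j),p_j)$. Thus
$$\bar r=\mathrm{col}(\sigma(x),z),\qquad z=\frac1N\sum_jp_j .$$

The sets $\Omega_i$ and $\Lambda$ are invariant under (6). Whatever messages arrive, every component of $r_i$ is therefore bounded by $R$, and its derivative by $2R$. The estimate $\nu_i$ comes from one of three trackers.

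**Tracker I** uses $h$ and no identifiers. With $\alpha=6R/h$,
$$\dot\zeta_i=-\zeta_i+\alpha\sum_{j\in\mathcal N_i(t)}\mathrm{sgn}(\nu_{j\to i}-\nu_i),\qquad \nu_i=\zeta_i+r_i,\qquad\zeta_i(0)=0. \tag{7}$$
Here $\mathcal N_i(t)$ is the neighbor set and $\nu_{j\to i}$ is the value received from $j$. A missing message contributes zero.

A *trajectory* is an absolutely continuous solution in which each sign term is replaced by some $u_{ij}\in[-1,1]^{m+l}$. On uncorrupted links we require $u_{ij}=-u_{ji}$, with $u_{ij}=\mathrm{sgn}(\nu_j-\nu_i)$ in each component where the two values differ. This includes the Filippov solutions, and our results hold for every trajectory.

**Trackers II and III** use the identifiers $1,\dots,N$ and a common clock, but neither $h$ nor $B$. They repeatedly call a broadcast protocol, in which each player $k$ holds a string $s_k\in\{0,1\}^M$. These strings are the rows of a table $s\in\{0,1\}^{N\times M}$. Player $i$ keeps a state $\xi_i$ in a convex set $Y_i\subset\mathbb R^D$, specified below.

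| | Tracker II | Tracker III |
|---|---|---|
| $D$ | $NM$ | $2^{NM}$ |
| $Y_i$ | tables in $[0,1]^{N\times M}$ with row $i$ equal to $s_i$ | distributions on binary tables with row $i$ equal to $s_i$ |
| $\Vert v\Vert_\diamond$ | $\Vert v\Vert_\infty$ | $\frac12\Vert v\Vert_1$ |
| $\mathrm{sg}(v)$ | $\mathrm{sgn}(v)$ in the first entry of largest modulus, zero elsewhere | $\frac12\mathrm{sgn}(v)$ |

From any vertex of $Y_i$, the player performs $K=16N^4D^2$ rounds of
$$\xi_i^+=P_{Y_i}\Big(\xi_i+\gamma\sum_{j\in\mathcal N_i}\mathrm{sg}(\xi_{j\to i}-\xi_i)\Big),\qquad\gamma=\frac1{4N^3D}. \tag{8}$$
Let $\hat\xi_i$ be the average of its states at the beginnings of these rounds. Player $i$ decodes $s_k$ by rounding row $k$ of $\hat\xi_i$ (Tracker II), or by taking the most probable row $k$ under $\hat\xi_i$ (Tracker III).

For tracking, fix $\epsilon\in(0,1]$ and divide time into epochs of length $\epsilon$. At the start of an epoch, each player rounds $r_i$ to accuracy $\epsilon$, using $M=O((m+l)\log(R/\epsilon))$ bits. The $K$ rounds take place during the epoch. Throughout the next epoch, $\nu_i$ is the average of the $N$ decoded points of $[-R,R]^{m+l}$. In the first epoch, $\nu_i=0$.

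**Remark 1.** The first equation of (6) is taken from [2]. Sign-based tracking goes back to [19], and a leakage term as in (7) appears in [20]. For our purpose the gain must be of order $1/h$, since it also determines the force of a false message. Trackers II and III need $K/\epsilon$ rounds per unit time and disclose the signals $r_i$. Tracker II has polynomial cost. Tracker III serves to identify the limit of what is possible.

### 4.2 Convergence Analysis

Until Theorem 2, all players run the algorithm and only links are corrupted. We begin with the trackers. The first proof combines the classical $L^1$-contractivity of total-variation flows with a cut condition of the kind used in [7].

**Lemma 3.** *Under Assumptions 1 and 3, let $e_i$ be any fixed component of $\nu_i-\bar r$ in Tracker I. Then, almost everywhere,*
$$\frac d{dt}|e|_1\le-|e|_1+\frac{24R\,|\mathcal C(t)|}{hN}.$$

*Proof.* Work in the chosen component. Put $w_i=r_i+\dot r_i\in[-3R,3R]$, with mean $\bar w$. Then
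$$\dot e_i=-e_i+(w_i-\bar w)+\alpha\sum_ju_{ij}.$$
For every $S\subseteq\mathcal V$,
$$\Big|\sum_{i\in S}(w_i-\bar w)\Big|=\frac1N\Big|\sum_{i\in S,\,j\notin S}(w_i-w_j)\Big|\le\frac{6R\,|S|(N-|S|)}N\le\alpha|\partial S| .$$
Let $\chi_i=\mathrm{sgn}(e_i)$, and apply this bound to $\{\chi_i=1\}$ and $\{\chi_i=-1\}$. Since $\frac d{dt}|e_i|=\chi_i\dot e_i$ almost everywhere,
$$\frac d{dt}\sum_i|e_i|\le-\sum_i|e_i|+\alpha\sum_{\text{links }\{i,j\}}\big(|\chi_i-\chi_j|+\chi_iu_{ij}+\chi_ju_{ji}\big).$$

The summand vanishes on an uncorrupted link. If $\chi_i=\chi_j$, this follows from antisymmetry. If $\chi_i>\chi_j$, then $\nu_i>\nu_j$, so $u_{ij}=-1$ and $u_{ji}=1$. On a corrupted link the summand is at most $4$. Dividing by $N$ proves the claim. $\square$

The next lemma compares false messages with deleted links on an arbitrary graph. In protocol (8), all rows share the single unit of force that a link can exert. This limits the total disagreement that the adversary can sustain.

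**Lemma 4.** *Under Assumption 3, let $\beta$ be the fraction of ordered pairs $(i,k)$ for which player $i$ decodes $s_k$ incorrectly. If $B=0$, then $\beta=0$. If $B\ge1$, then*
$$\beta\le8\,\kappa\big(300B\ln(300B)\big)\ \text{ for Tracker II},\qquad \beta\le4\,\kappa(19B)\ \text{ for Tracker III}.$$

*Proof.* Fix an execution. Let $\xi^*$ be the true table for Tracker II, and the point mass at that table for Tracker III. Then $\xi^*\in Y_i$ for every $i$. Each $\xi\in Y_i$ satisfies $\|\xi-\xi^*\|_\diamond\le1$ and $\|\xi-\xi^*\|^2\le D$. The map $\mathrm{sg}$ is odd, and
$$v^T\mathrm{sg}(v)=\|v\|_\diamond,\qquad u^T\mathrm{sg}(v)\le\|u\|_\diamond,\qquad\|\mathrm{sg}(v)\|^2\le D .$$

In a given round, assign the length $\|\xi_i-\xi_j\|_\diamond$ to each uncorrupted link. Let $\ell$ be the sum of these lengths, and put $U=\frac12\sum_i\|\xi_i-\xi^*\|^2$. Use nonexpansiveness of the projection in (8) and expand the squares. In the linear term, an uncorrupted link contributes minus its length, and a corrupted link contributes at most $2$. Hence
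$$U^+\le U+\gamma(2B-\ell)+\tfrac12\gamma^2N^3D .$$
Initially $U\le ND/2$. Summing over the rounds bounds the average $\bar\ell$ of $\ell$:
$$\bar\ell\le2B+\frac{ND}{2\gamma K}+\frac{\gamma N^3D}2=2B+\frac14. \tag{9}$$

For Tracker II, let $f_k(\xi)$ be the largest absolute error in row $k$ of $\xi$. For Tracker III, let it be the probability under $\xi$ that row $k$ differs from $s_k$. In both cases $f_k$ is convex, takes values in $[0,1]$, vanishes on $Y_k$, and is $1$-Lipschitz for $\|\cdot\|_\diamond$. Decoding succeeds whenever $f_k(\hat\xi_i)<1/2$.

If $B=0$, connectivity gives $f_k(\xi_i)\le\ell$ in every round, so $f_k(\hat\xi_i)\le1/4$. From now on let $B\ge1$, so that $\bar\ell\le9B/4$.

*Tracker II.* Call a round good if $\ell\le18B$. At most one eighth of the rounds are not good. In a good round, apply Lemma 2(2) to the uncorrupted graph, and also delete the corrupted links. The number of deleted links is at most
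$$B+288B\ln(288B)\le300B\ln(300B).$$
If $i$ and $k$ remain connected, then $f_k(\xi_i)\le1/4$.

Let $\pi_{ik}$ be the fraction of all rounds that are good and separate $i$ from $k$. Convexity gives $f_k(\hat\xi_i)\le\frac14+\frac18+\pi_{ik}$. A failure therefore requires $\pi_{ik}\ge1/8$. Since $\sum_{i,k}\pi_{ik}\le N^2\kappa(300B\ln(300B))$, the bound follows.

*Tracker III.* Choose a round uniformly at random, and sample tables $X_i\sim\xi_i$ as in Lemma 2(1). This randomness belongs only to the analysis. Let $Z$ be the set of uncorrupted links whose endpoints receive different tables. Then $\mathbb E|Z|\le2\bar\ell\le9B/2$, so $\Pr[|Z|>18B]\le1/4$.

Delete $Z$ and the corrupted links. If $i$ and $k$ remain connected, then $X_i=X_k$, so row $k$ of $X_i$ is correct. Thus $f_k(\hat\xi_i)$ is at most the probability that $i$ and $k$ are separated. A failure therefore requires
$$\Pr\big[\,i,k\text{ are separated and }|Z|\le18B\,\big]\ge\tfrac14 .$$
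The sum of these probabilities over all pairs is at most $N^2\kappa(19B)$. $\square$

Define the tracking error and the attack level by
$$E(t)=\frac1N\sum_i\big\|\mathrm{col}(\eta_i,\lambda_i)-\bar r\big\|,\qquad
\delta=\begin{cases}B/(hN)&\text{for Tracker I},\\ \epsilon+\kappa\big(300B\ln(300B)\big)&\text{for Tracker II},\\ \epsilon+\kappa(19B)&\text{for Tracker III},\end{cases}$$
with $0\ln0=0$. Since $\bar r\in\Sigma\times\Lambda$, the last projection in (6) does not increase errors. For Trackers II and III, rounding and delay add at most $C\epsilon$, and each wrongly decoded string changes one estimate by at most $C/N$. Lemmas 3 and 4 therefore give
$$E(t)\le C(\delta+e^{-t}). \tag{10}$$

We next view (6) as a perturbation of a centralized system. Consider
$$\dot y=P_\Omega(y-\tau\Psi+d)-y,\qquad\dot z=\tau g(y)+q+e,\qquad\Psi=F(y)+A^Tz, \tag{11}$$
where each component of $q$ satisfies
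$$q_k\ne0\ \Longrightarrow\ |z_k|\ge4L^2\ \text{ and }\ q_kz_k<0. \tag{12}$$

The pair $(x,z)$ from (6) has this form. To see this, put $g_i=A_ix_i-b_i$ and
$$d_i=\tau\big(F_i(x)-G_i(x_i,\eta_i)+A_i^T(z-\lambda_i)\big),\qquad q=\frac1N\sum_i\big(P_\Lambda(z+\tau g_i)-z-\tau g_i\big).$$
Condition (12) follows from $\|g_i\|\le2L^2$ and $R=6L^2$. The Lipschitz bounds and nonexpansiveness of $P_\Lambda$ give
$$|d|_1\le2LE,\qquad\|e\|\le E. \tag{13}$$

We use the Lyapunov function of [2], and estimate its perturbation in two ways.

**Lemma 5.** *Under Assumption 1, let $(y,z)\in\Omega\times\Lambda$ satisfy (11) and (12). Fix $v\in\mathcal K$ and $\pi\in\mathbb R^l$ with $\|\pi\|\le L+1$. Put $\rho=y-P_\Omega(y-\tau\Psi)$ and*
$$V=\Gamma(y,\tau\Psi)+\tfrac{\tau^2}2\|g(y)\|^2+\tfrac12|y-v|_2^2+\tfrac12\|z-\pi\|^2 .$$
*Then $0\le V\le C$ and, almost everywhere,*
$$\dot V\le-\tau\Big(\langle\mathcal JF(y)\rho,\rho\rangle+\langle F(y),y-v\rangle+\pi^Tg(y)\Big)+\Xi, \tag{14}$$
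*where, with $\theta=|d|_2+\|e\|$,*
$$\Xi\le C(|d|_1+\|e\|)\quad\text{and}\quad\Xi\le C\theta\big(\theta+|\rho|_2+|y-v|_2+\|z-\pi\|\big). \tag{15}$$

*Proof.* The bounds on $V$ follow from Lemma 1 and boundedness. Put
$$H=y-\rho,\qquad\omega=\rho-\tau\Psi,\qquad w=P_\Omega(y-\tau\Psi+d)-H .$$
Then $\dot y=-\rho+w$ and $\|w_i\|\le\|d_i\|$. By Lemma 1,
$$\dot V=\tau\langle\mathcal JF\,\dot y,\rho\rangle+\tau^2g^T\bar A\dot y+\langle y-v-\omega,\dot y\rangle+\dot z^T(\tau\bar A\rho+z-\pi).$$
Substitute (11). The two terms $\pm\tau^2g^T\bar A\rho$ cancel. By (1) and $g(v)=0$,
$$\langle y-v-\omega,-\rho\rangle=\langle\omega,v-H\rangle-\tau\langle\Psi,y-v\rangle\le-\tau\langle F(y),y-v\rangle-\tau z^Tg(y).$$
The term $q^T(\tau\bar A\rho+z-\pi)$ is nonpositive by (12), because $\|\tau\bar A\rho-\pi\|\le2L^2+L+1\le4L^2$. This proves (14) with
$$\Xi=\tau\langle\mathcal JF\,w,\rho\rangle+\tau^2g^T\bar Aw+\langle y-v-\omega,w\rangle+e^T(\tau\bar A\rho+z-\pi).$$

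The aggregative structure gives
$$\|(\mathcal JF\,w)_i\|\le L\|w_i\|+L^2|w|_1 .$$
The vectors $g$ and $z-\pi$, and all blocks of $\rho$, $\omega$ and $y-v$, are bounded by $C$. The first bound in (15) follows.

For the second bound, apply (1) at the point $y-\tau\Psi+d$ with comparison point $H$. This gives $\langle\omega+d-w,w\rangle\ge0$, so $-\langle\omega,w\rangle\le|d|_2^2$. The remaining terms are bounded by Cauchy–Schwarz and $\|g(y)\|\le L|y-v|_2$. $\square$

Since $y-s\rho\in\Omega$ for $s\in[0,1]$, monotonicity gives $\langle\mathcal JF(y)\rho,\rho\rangle\ge0$. Under Assumption 2 this quantity is at least $\mu|\rho|_2^2$. We can now state the upper bounds.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and run (6) with any of the three trackers.*

1. *The averaged profile $\hat x(T)=\frac1T\int_0^Tx\,dt$ satisfies*
$$\mathrm{gap}(\hat x(T))\le C\,(\delta+1/T).$$
2. *If $F$ is strictly monotone, Tracker I is used, and $\int_0^\infty|\mathcal C(t)|\,dt<\infty$, then $x(t)\to x^*$.*
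3. *If Assumption 2 holds and $\tau\le\mu/(4L^4)$, then for all $t\ge0$,*
$$|x(t)-x^*|_1+\|z(t)-\lambda^*\|\le C\,(\delta+e^{-ct}).$$

*Proof.* 1) Apply Lemma 5 with $y=x$, using (13) and the first bound in (15). For all admissible $v$ and $\pi$,
$$\int_0^T\big(\langle F(x),x-v\rangle+\pi^Tg(x)\big)\,dt\le C+C\int_0^TE\,dt. \tag{16}$$
Monotonicity and (10) yield
$$\langle F(v),\hat x-v\rangle+\pi^Tg(\hat x)\le C(\delta+1/T).$$
Taking $\pi=0$ bounds the first term of the gap. If $g(\hat x)\ne0$, take $v=x^*$ and $\pi=\lambda^*+g(\hat x)/\|g(\hat x)\|$. By (4), the left side is then at least $\|g(\hat x)\|$.

2) Lemma 3 gives $\int_0^\infty E\,dt<\infty$. Take $v=x^*$ and $\pi=\lambda^*$ in (16). By (4), the nonnegative function $\langle F(x)-F(x^*),x-x^*\rangle$ is integrable. It is Lipschitz in time, so it tends to zero by Barbalat's lemma. Strict monotonicity and compactness imply $x\to x^*$.

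3) The maps $F$ and $F_i(\cdot,x_{-i})$ are $\mu$-strongly monotone and $2L^2$-Lipschitz. A projected step of size $\tau$ along either map is therefore a contraction with factor
$$(1-2\tau\mu+4\tau^2L^4)^{1/2}\le1-\tau\mu/2 .$$

For the analysis, define a profile $y$ by $y(0)=x(0)$ and
$$\dot y_i=P_{\Omega_i}\big(y_i-\tau F_i(y_i,x_{-i})-\tau A_i^Tz\big)-y_i .$$
Thus $y_i$ reacts to the actual play of the others, but with correct information. Comparing $x_i$ with $y_i$, averaging over $i$ and using (13) gives
$$\frac d{dt}|x-y|_1\le-\frac{\tau\mu}2|x-y|_1+2LE .$$
By (10),
$$|x-y|_1\le C(\delta+e^{-ct}). \tag{17}$$

The pair $(y,z)$ also satisfies (11), with the same $q$ and the perturbations
$$d_i'=\tau\big(F_i(y)-F_i(y_i,x_{-i})\big),\qquad e'=e+\tau\big(g(x)-g(y)\big).$$
The other players enter $F_i$ only through the aggregate, so $\|d_i'\|\le L^2|x-y|_1$ for *every* $i$. Also $\|e'\|\le E+L|x-y|_1$. Hence
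$$\theta=|d'|_2+\|e'\|\le C(\delta+e^{-ct}).$$

Apply Lemma 5 to $(y,z)$ with $v=x^*$ and $\pi=\lambda^*$. Put $\Psi^*=F(x^*)+A^T\lambda^*$ and
$$Q=|\rho|_2^2+|y-x^*|_2^2+\langle\Psi^*,y-x^*\rangle .$$
All three terms are nonnegative, and the bracket in (14) is at least $\mu Q$.

We claim that $V\le CQ$. The profile $x(z)$ is the fixed point of the contraction $y\mapsto y-\rho$, so $|y-x(z)|_2\le2|\rho|_2/(\tau\mu)$. Since $z$ is bounded, (5) gives
$$\|z-\lambda^*\|\le C|x(z)-x^*|_2\le C\sqrt Q .$$
Next, (4) applied at $y-\rho$ gives $\langle\Psi^*,\rho\rangle\le\langle\Psi^*,y-x^*\rangle$. Therefore
$$\Gamma(y,\tau\Psi)\le\tau\langle\Psi^*,\rho\rangle+\tau|\Psi-\Psi^*|_2\,|\rho|_2\le CQ .$$
Together with $\|g(y)\|\le L\sqrt Q$, this proves the claim.

The second bound in (15) and Young's inequality now yield
$$\dot V\le-\tau\mu Q+C\theta(\theta+\sqrt Q)\le-cV+C\theta^2 .$$
After decreasing $c$, we obtain $\sqrt V\le C(\delta+e^{-ct})$. Finally,
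$$|x-x^*|_1+\|z-\lambda^*\|\le|x-y|_1+2\sqrt V,$$
and (17) completes the proof. $\square$

**Remark 2.** A fraction $\delta$ of the players may have errors of order one. Applying strong monotonicity directly to $x$ would therefore give only $\sqrt\delta$. The profile $y$ converts a few large errors into a uniformly small one.

We turn to players who do not follow the algorithm.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let a set $\mathcal D$ of at most $N/2$ players deviate. Denote the actual profile by $\tilde x$, and the mean of the compliant players' $\lambda_i$ by $\tilde\lambda$. Then parts 1 and 3 of Theorem 1 hold with $(\tilde x,\tilde\lambda)$ in place of $(x,z)$. Under the hypotheses of part 3, every player $k$ satisfies, at all times,*
$$J_k(\tilde x)+\tilde\lambda^T(A_k\tilde x_k-b_k)\ \ge\ J_k(x^*)+\lambda^{*T}(A_kx_k^*-b_k)-C(\delta+e^{-ct}). \tag{18}$$

*Proof.* Replace each deviating player by a virtual player who has the same data, runs the algorithm and receives no messages. Let its corrupted links deliver to the compliant players what they actually received. Their trajectories do not change, and Theorem 1 applies to the resulting profile $x$.

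Deleting $\mathcal C(t)$ isolates every member of $\mathcal D$. By (2) and (3), $|\mathcal D|/N\le2\kappa(B)\le4\delta$. Thus $|\tilde x-x|_1\le C\delta$. Moreover, $\|\tilde\lambda-z\|\le2E$, and the gap is $C$-Lipschitz for $|\cdot|_1$. This proves the first assertion.

Replacing $(\tilde x_{-k},\tilde\lambda)$ by $(x^*_{-k},\lambda^*)$ changes the left side of (18) by at most $C(\delta+e^{-ct})$. The resulting function of $\tilde x_k$ is convex by monotonicity. By (4), it is minimized over $\Omega_k$ at $x_k^*$. $\square$

Suppose that resource use is billed at the price $\tilde\lambda$, Tracker I is used, and all degrees are at most $\Delta$. Without deviation or attack, each player's billed cost converges to its equilibrium value. By (18), no member of a coalition of $f\le N/2$ players can lower that cost in the long run by more than $C\Delta f/(hN)$.

It remains to show that the cut profile cannot be avoided.

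**Theorem 3.** *Fix a connected graph and a number $B$. There are four games satisfying Assumptions 1 and 2 with $L=3$ and $\mu=m=l=1$, and a fixed set of at most $B$ links, with the following property. If these links deliver nothing, then any profile $x\in\Omega$ produced by a distributed algorithm at any given time satisfies*
$$\mathbb E\,|x-x^*|_1\ge\frac{\kappa(B)}4,\qquad\mathbb E\,\mathrm{gap}(x)\ge\frac{\kappa(B)}{144}.$$
*The expectation is over a uniform choice of the game and any randomness of the algorithm. The players may know the graph and use identifiers, unbounded messages and shared secret keys.*

*Proof.* Delete links attaining $\kappa(B)$, and assign the components independently and uniformly to two sides. Each separated pair is split with probability $1/2$. Hence some union $S$ of components, of size $s$, satisfies
$$s(N-s)/N^2\ge\kappa(B)/4 .$$

Take $\Omega_i=[-2,2]$, $\varphi_i=0$, $J_i=\frac12(x_i-c_i)^2$ and the constraint $\sum_ix_i=0$. Let $c_i=a$ on $S$ and $c_i=a'$ off $S$, where $a,a'\in\{0,1\}$. Writing $\bar c$ for the mean of the $c_i$, we have $\lambda^*=\bar c$ and $x_i^*=c_i-\bar c\in[-1,1]$. Since $x_i(\lambda)=P_{[-2,2]}(c_i-\lambda)$, condition (5) holds with $\mu=1$.

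For $i\in S$, the output $x_i$ does not depend on $a'$. Changing $a'$, however, moves $x_i^*$ by $(N-s)/N$. Thus $\mathbb E|x_i-x_i^*|\ge(N-s)/(2N)$. Similarly, $\mathbb E|x_i-x_i^*|\ge s/(2N)$ for $i\notin S$. Averaging over the players, with Jensen's inequality for the squares, gives
$$\mathbb E|x-x^*|_1\ge\frac{s(N-s)}{N^2},\qquad\mathbb E|x-x^*|_2^2\ge\frac{s(N-s)}{4N^2}.$$

To pass to the gap, put $g=g(x)$ and $u=x-x^*-g\mathbf 1$. The vector $u$ has mean zero and entries bounded by $5$, so $v=x^*+u/5\in\mathcal K$. Directly,
$$\langle F(v),x-v\rangle=\tfrac4{25}|u|_2^2-\bar c\,g .$$
Hence $\mathrm{gap}(x)\ge\frac4{25}|u|_2^2$. Also $\mathrm{gap}(x)\ge|g|\ge g^2/2$. Therefore $|x-x^*|_2^2=|u|_2^2+g^2\le9\,\mathrm{gap}(x)$, which gives the second bound. $\square$

**Remark 3.** Since $\epsilon$ is arbitrary, Theorems 1 and 3 place the best worst-case asymptotic error on each fixed graph between $c\,\kappa(B)$ and $C\,\kappa(19B)$. Tracker I is optimal up to constants in two narrower senses.

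- By the equality case of (2), no error bound linear in $B$ can improve the order of its coefficient $1/(h(\mathcal G)N)$, on any graph.
- On graphs of degree at most $\Delta$, (3) gives $\kappa(B)\ge B/(4\Delta N)$ for $\Delta\le B\le\Delta N$. Tracker I is thus optimal throughout this range on bounded-degree expanders.

## 5. Examples

We apply the theorems to per-capita variants of the two models in [2]. Both examples are analytical.

### 5.1 Nash–Cournot Game

Let $\Omega_i=[0,1]$, $\sigma(x)=\frac1N\sum_jx_j^2$ and
$$\vartheta_i=\tfrac32x_i^2+(c_i+\sigma)x_i,$$
with bounded $c_i$ and no coupled constraint. The Jacobian of $F$ is
$$3I+\tfrac2N\mathbf 1x^T+\tfrac4N\mathrm{diag}(x),$$
whose symmetric part is at least $I$. Assumptions 1 and 2 therefore hold uniformly in $N$.

Let the network switch arbitrarily among cubic graphs whose expansion is bounded below by a positive constant. With Tracker I, any $f\le N/2$ deviating firms cause an asymptotic mean strategy error $O(f/N)$. Each of them gains at most $O(f/N)$. This holds even if they completely surround some compliant firms.

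### 5.2 Demand Response Management

Let $\sigma$ be the mean consumption and
$$\vartheta_i=(x_i-c_i)^2+(a\sigma+p_0)x_i,\qquad a\ge0 .$$
The strategy sets are intervals, the data are bounded, and total consumption is prescribed. Suppose that a fixed fraction of the users stay a fixed distance from their limits at equilibrium. For such a user $\lambda^*=-F_i(x^*)$, so the multiplier is bounded. The last remark of Section 3 then gives Assumption 2 uniformly in $N$.

Place the users on a $\sqrt N\times\sqrt N$ torus, where $|\partial S|\ge2\sqrt{\min\{|S|,N-|S|\}}$ [21]. Summing over components gives $\kappa(b)\le b^2/N$. Cutting out a square gives $\kappa(b)\ge b^2/(64N)$ for $4\le b\le\sqrt N$.

For $4\le B\le\sqrt N$, the optimal worst-case error is therefore $\Theta(B^2/N)$. With $\epsilon=1/N$, Tracker III attains this order, and Tracker II attains it within a factor $O(\log^2B)$. The bound for Tracker I is $O(B/\sqrt N)$.

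## 6. Conclusions

For monotone aggregative games with bounded data, the error that corrupted links can force is governed by the cut profile of the network, up to constant factors in the error and in the number of links. On bounded-degree expanders, sign dynamics of fixed local dimension attain the optimal order. In strongly monotone, price-responsive games with billed resource use, they also leave an individual player only an $O(1/N)$ incentive to cheat on such networks. We have not shown that the logarithm in Tracker II can be removed at polynomial cost on general graphs.
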